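# Estimation of Nonlinear Space-Invariant Dynamics at Any Sampling Interval: Three Classes of Analytic Lattice Equations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampling a continuous-time system too slowly can make different equations indistinguishable. We show that locality and space invariance remove this obstruction for three classes of nonlinear lattice equations driven by additive white noise of unknown power. The drift is a local rule that vanishes at rest and is analytic, with bounded derivatives, on a complex strip. It belongs to a scalar quasilinear library, a scalar library with saturating nonlinearities, or a multi-component library whose linearizations at rest have real spectrum. On the infinite lattice, the transition kernel over one sampling interval of any length then determines the rule and the noise power, with no exceptional parameters. For a compact, finite-dimensional parameter set and a sufficiently large periodic grid of N points, two exactly observed snapshots give mean squared error $O(N^{-1})$ without any stability assumption. If the rules are dissipative, M+1 snapshots give $O(N^{-1}M^{-1})$, which is the optimal order even under continuous observation. The constants depend on the sampling interval and are not explicit.**

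***Index Terms*—Aliasing, space-invariant, system identification, spatiotemporal, nonlinear dynamical systems.**

## I. Introduction

An imaging instrument often records a field at a great many points but at only a few, widely separated times. The object of scientific interest is usually the local equation governing the field between those times. Methods that fit such equations from a library of candidate terms perform well [1], [2], in some experiments from just two distant snapshots [3]. The available guarantees, however, typically refine the time step toward zero [4], [5] or observe continuously in time [6].

Naumer and Kamalabadi [7] proposed that this performance comes from spatial redundancy. For a stable linear convolution system with N points and M timesteps, they obtained a mean squared error (MSE) per parameter of leading order $N^{-1}M^{-1}$. They estimate the one-step transition operator, and present the linear case as a first step toward dynamics defined by partial differential equations.

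Passing from the transition operator to the equation meets an obstacle that more data cannot overcome: distinct equations may have the same transition operator. This aliasing is classical for linear systems [8], and leads to a Nyquist-type bound on the sampling interval for nonlinear ones [9]. It is absent for reversible diffusions [10], which can be estimated from low-frequency data in a fixed dimension [11], [12]. Advection, dispersion and most multi-species reactions are not reversible, and here the dimension grows with N. In a related quantum problem, a local Hamiltonian drawn from suitable ensembles can be learned from its long-time evolution because it is the only local conserved quantity [13].

In this work, we prove the $N^{-1}M^{-1}$ law for the nonlinear continuous-time equation itself, at every fixed sampling interval. The result covers the three classes of analytic local rules in Definition 2.1, with additive white noise and exact observations on a sufficiently large grid. It is uniform over any compact, finite-dimensional parameter set. No reversibility, genericity or mixing is assumed, and dissipativity is needed only for the factor $M^{-1}$. The classes contain the standard finite-difference libraries for scalar equations, once polynomial terms are saturated at an arbitrarily large amplitude. We know of no earlier bound of this kind for nonlinear, nonreversible dynamics.

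Our starting point is the observation of Hansen and Scheinkman [10] that a generator commutes with its own transition operator. Two aliases therefore produce a local symmetry of that operator. The main work is to show that, on an infinite lattice, such symmetries are very rigid. After describing the model and a lower bound, we prove this rigidity, turn it into an estimator, and bound the MSE. We close with examples that show the role of the assumptions.

## II. System Model

A configuration $x$ assigns a value $x_v\in\mathbb R^q$ to each site $v\in\mathbb Z^d$. Shifts are written $(\mathbf S^vx)_w=x_{v+w}$. When $q=1$, the constant configuration with value one is $\mathbf 1$.

Fix a finite stencil $\mathcal N\subset\mathbb Z^d$. A *rule* is a map $b:(\mathbb R^q)^{\mathcal N}\to\mathbb R^q$ with $b(0)=0$ that extends holomorphically, with bounded first derivatives, to a strip $\{\max_j|\operatorname{Im}z_j|<\eta\}$. By Cauchy's estimate, its higher derivatives are bounded on real arguments. We identify a rule with the vector field $b(x)_v=b((x_{v+w})_{w\in\mathcal N})$. A linear rule $A$ is a convolution, and $\hat A(\Omega)$ denotes its symbol.

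The system is

$$dX_t=b(X_t)\,dt+\sigma\,dW_t \tag{1}$$

on the periodic grid $(\mathbb Z/n\mathbb Z)^d$, with $N=n^d$ points and independent standard Brownian motions at the sites. A state on the grid is identified with its periodic extension, and its norm $\|\cdot\|_2$ is taken over one period.

Fix any sampling interval $\Delta>0$. The system starts at time zero from an unobserved deterministic state $\mathbf x_{-1}$ with $\|\mathbf x_{-1}\|_2^2\le KN$, for example at rest. We observe $\mathbf x_i=X_{(i+1)\Delta}$ for $i=0,\dots,M$, where $M\ge1$. The unknown is $\theta=(b,\sigma)$.

**Definition 2.1:** A *library* is a linear space $\mathcal B$ of rules. It is *admissible* if it is of at least one of the following types.

1. *Quasilinear:* $q=1$, and every $V\in\mathcal B$ is linear whenever $V(c\mathbf 1)=0$ for all $c\in\mathbb R$ and $DV(c\mathbf 1)$ does not depend on $c$.
2. *Saturating:* $q=1$, and every element has the form $A+g$, where $A$ is linear, $g$ is bounded, and $\nabla g(z)\to0$ as $\min_wz_w\to+\infty$.
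3. *Rotation-free:* $q$ is arbitrary, and for every $V\in\mathcal B$ the symbol of $DV(0)$ has only real eigenvalues at every frequency.

For estimation, $\mathcal B$ is finite-dimensional, $|\cdot|$ is a Euclidean norm on the parameters, and $\theta$ lies in a known compact set $\Theta\subset\mathcal B\times(0,\infty)$. We call $\Theta$ *dissipative* if, for some $\lambda>0$,

$$\langle x,b(x)\rangle\le-\lambda\|x\|_2^2+KN \tag{2}$$

for all $\theta\in\Theta$, all grids and all states. Constants $C$ may change from line to line and never depend on $N$ or $M$.

We also need (1) on the infinite lattice. Let $\|x\|_{(a)}=\sum_ve^{-a|v|}|x_v|$, and let $\mathcal X$ be the Banach space with norm $\|\cdot\|_{\mathcal X}=\|\cdot\|_{(1)}$. A rule is Lipschitz in each of these norms and in $\ell^2$. Hence (1) has a unique pathwise solution $X^x_t$ from each $x\in\mathcal X$, and this solution is Lipschitz in $(x,W)$ on bounded time intervals.

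Each derivative of $X_t^x$ in $x$ solves a linear equation forced by products of lower derivatives at neighboring sites. Gronwall's inequality in weighted norms therefore gives, for all $a>0$, $j\ge1$ and bounded $t$,

$$|\partial_{v_1}\cdots\partial_{v_j}X^x_t(u)|\le C_{a,j}\,e^{-a\max_i|v_i-u|}. \tag{3}$$

Dots denote derivatives in a parameter direction $\dot\theta=(\dot b,\dot\sigma)$. If $J_{t,s}$ is the propagator of the linear equation with matrix $Db(X_\cdot)$, then

$$\dot X_t=\dot\sigma W_t+\int_0^tJ_{t,s}\big[\dot b(X_s)+\dot\sigma Db(X_s)W_s\big]ds. \tag{4}$$

Thus $\dot X_t(u)$ and its derivatives in $x$ obey (3) with the extra factor $1+\|\mathbf S^ux\|_{\mathcal X}+\sup_{s\le t}\|\mathbf S^uW_s\|_{\mathcal X}$.

Let $\mathcal D$ consist of the functions on $\mathcal X$ that are continuous and of polynomial growth, and whose partial derivatives of every order are continuous and bounded by $e^{-a\max_i|v_i|}$ times a polynomial in $\|x\|_{\mathcal X}$, for every $a$. Put

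$$P_tf(x)=\mathbb E f(X^x_t),\qquad P=P_\Delta,\qquad m(x)=\mathbb EX_\Delta^x,\qquad L=b\cdot\nabla+\frac{\sigma^2}2\sum_v\partial_v^2 .$$

By (3) and (4), $\mathcal D$ is preserved by $P_t$, $\dot P_t$ and $L$, by differentiation along a rule, and by composition with the flow of a rule. The same bounds justify all differentiations under expectations below. Itô's formula, applied to restrictions of $f$ to growing boxes, and the semigroup property give

$$\partial_tP_tf=P_tLf=LP_tf,\qquad f\in\mathcal D. \tag{5}$$

A *test function* is a smooth, compactly supported function of finitely many sites. We write $\operatorname{var}_xf$ for the variance of $f(X_\Delta^x)$.

## III. Lower Bound

We first record the best order that any estimator could attain.

**Lemma 3.1:** Suppose that $\Theta$ contains a nontrivial segment on which $\sigma$ is constant, and that $M=1$ or $\Theta$ is dissipative. Every estimator, even one that sees the whole path on $[0,(M+1)\Delta]$, satisfies

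$$\sup_{\theta\in\Theta}\mathbb E|\hat\theta-\theta|^2\ge\frac1{CNM}.$$

*Proof:* Under either assumption, Itô's formula gives $\mathbb E\|X_t\|_2^2\le CN$ on this time interval. By Girsanov's theorem, the Kullback–Leibler divergence between two points of the segment is

$$\frac1{2\sigma^2}\,\mathbb E\int_0^{(M+1)\Delta}\|(b-b')(X_t)\|_2^2\,dt\le CNM|\theta-\theta'|^2 .$$

Take $|\theta-\theta'|^2$ to be a small multiple of $1/(NM)$ and apply Le Cam's two-point bound [14, Ch. 2]. ■

## IV. Absence of Aliasing

In this section, the lattice is infinite. We begin with four basic properties of the transition kernel. The second uses the known method of coupling by change of measure [15].

**Lemma 4.1:** Let $x\in\mathcal X$ and $f\in\mathcal D$.

(i) $\operatorname{var}_xf\le C\sup\|\nabla f\|_2^2$. The same bound holds for Lipschitz functions on every periodic grid, uniformly over $\Theta$.

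(ii) For finitely supported $h$, the function $z\mapsto Pf(x+zh)$ extends holomorphically to a strip depending only on $b$ and $h$. On that strip,

$$|Pf(x+zh)-Pf(x)|^2\le\big(e^{C|z|^2\|h\|_2^2}-1\big)\operatorname{var}_xf,$$

where $C$ does not depend on $x$, $h$ or $f$.

(iii) For $t>0$, the law of $X_t^x$ has full support in $\mathcal X$.

(iv) Let $H$ be the space of configurations invariant under a finite-index subgroup of $\mathbb Z^d$. Then $m$ maps $H$ onto $H$.

*Proof:* (i) Use the identity

$$f(X_\Delta)-Pf(x)=\sigma\int_0^\Delta\nabla P_{\Delta-t}f(X_t)\cdot dW_t$$

and the bound $e^{Ct}$ on the $\ell^2$ operator norm of $DX_t$. Lipschitz functions on a grid are handled by mollification.

(ii) Put $Y_t=X^x_t+(1-t/\Delta)zh$, so that $Y_0=x+zh$ and $Y_\Delta=X^x_\Delta$. Define

$$u_t=\frac{b(Y_t)-b(X^x_t)+zh/\Delta}{\sigma},\qquad 
\mathcal E(z)=\exp\Big(\int_0^\Delta u\cdot dW-\frac12\int_0^\Delta u\cdot u\,dt\Big).$$

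For real $z$ we have $dY=b(Y)dt+\sigma(dW-u\,dt)$. Girsanov's theorem gives $Pf(x+zh)=\mathbb E[f(X^x_\Delta)\mathcal E(z)]$.

On a strip, $u_t$ is holomorphic in $z$, is supported on a fixed finite set, and satisfies $\|u_t\|_2\le C|z|\|h\|_2$. So $\mathcal E$ is holomorphic with values in $L^2$, with $\mathbb E\mathcal E=1$ and $\mathbb E|\mathcal E|^2\le e^{C|z|^2\|h\|_2^2}$. The claim follows from Cauchy–Schwarz.

(iii) The law of $W$ has full support among continuous $\mathcal X$-valued paths from zero, since finitely many coordinates have full support and the remainder is independent and small. The solution depends continuously on $W$, and every continuous path from $x$ is the solution for some driving path.

(iv) Space invariance gives $m(H)\subset H$. The noiseless time-$\Delta$ map $\phi$ is a homeomorphism of $H$. Lipschitz dependence on $W$ shows that $m-\phi$ is bounded. Thus $m\circ\phi^{-1}$ is a bounded continuous perturbation of the identity, and is onto by Brouwer's theorem. ■

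Call a rule $V$ a *symmetry* if $V\cdot\nabla$ commutes with $P$ on $\mathcal D$. It is not required to commute with $L$. Let $\psi_r$, $r\in\mathbb R$, be its flow.

**Lemma 4.2:** If $V$ is a symmetry, then $\psi_r(X_\Delta^x)$ has the law of $X_\Delta^{\psi_rx}$, and

$$\|D(m\circ\psi_r)(x)\|_{\ell^2\to\ell^2}\le C\qquad\text{for all }x\in\mathcal X,\ r\in\mathbb R. \tag{6}$$

Moreover, $m\circ\psi_r$ is $C$-Lipschitz on each space $H$ of Lemma 4.1(iv).

*Proof:* For $f\in\mathcal D$, the derivative of $s\mapsto P(f\circ\psi_s)(\psi_{r-s}x)$ vanishes. Hence $P(f\circ\psi_r)=(Pf)\circ\psi_r$, which is the first claim.

Take $f=\langle k,\cdot\rangle$ with $k$ finitely supported. Lemma 4.1(i) gives

$$\operatorname{var}_x(f\circ\psi_r)=\operatorname{var}_{\psi_rx}f\le C\|k\|_2^2 .$$

Apply Lemma 4.1(ii) to $f\circ\psi_r$ and let $z\to0$. This gives $|\langle k,D(m\circ\psi_r)(x)h\rangle|\le C\|k\|_2\|h\|_2$, which is (6).

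For $x,h\in H$ and fixed $r$, apply (6) to the restriction of $h$ to a growing box. The matrix entries decay exponentially away from the diagonal, so the boundary contributes a vanishing fraction of the squared norm. ■

The constant in (6) does not depend on $r$. We use this first in an argument modeled on H. Cartan's uniqueness theorem [16, Sec. 2.1].

**Lemma 4.3:** If $V$ is a symmetry and the symbol of $B=DV(0)$ has only real eigenvalues, then $V=0$.

*Proof:* Let $f$ be a coordinate function and let $h$ be finitely supported. Consider

$$G_r(z)=Pf(\psi_r(zh))=P(f\circ\psi_r)(zh).$$

Since $\psi_r0=0$, both $G_r(0)$ and $\operatorname{var}_0(f\circ\psi_r)$ are independent of $r$. By Lemma 4.1(ii), the functions $G_r$ are holomorphic on a common strip and uniformly bounded near zero. Each Taylor coefficient $a_j(r)$ of $G_r$ is therefore bounded for $r\in\mathbb R$.

The Taylor coefficients of $z\mapsto\psi_r(zh)$ in $\ell^2$ satisfy

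$$y_1(r)=e^{rB}h,\qquad y_j(r)=\int_0^re^{(r-s)B}R_j\big(y_1(s),\dots,y_{j-1}(s)\big)\,ds,$$

where the $R_j$ are continuous polynomial maps. By induction, the $y_j$ extend to entire functions of exponential type.

The Schur form of $\hat B(\Omega)$ has a real diagonal and a uniformly bounded nilpotent part. Hence $\|e^{isB}\|\le C(1+|s|)^{q-1}$ for real $s$, and the $y_j$ grow at most polynomially on the imaginary axis. Both properties pass to $a_j$, which is a continuous polynomial in $y_1,\dots,y_j$.

The Phragmén–Lindelöf principle in each quadrant now shows that $a_j$ is a polynomial. It is bounded on $\mathbb R$, so it is constant. Thus $G_r=G_0$. Differentiating in $r$ gives $Dm(x)V(x)=0$ for finitely supported $x$, and by continuity for all $x\in\mathcal X$.

Choose a periodic space $H$ whose period exceeds the diameter of the stencil. By Lemma 4.1(iv) and Sard's theorem, the derivative of $m|_H$ is invertible on a nonempty open set. There $V=0$, and analyticity gives $V=0$ everywhere. ■

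Advective and dispersive terms have imaginary symbols, so Lemma 4.3 does not reach them. The next two lemmas treat these terms for scalar fields. They are analogous in spirit to the fact that extra invariants of a wave system force its resonant interactions to vanish [17].

**Lemma 4.4:** If $q=1$ and $V$ is a symmetry, then $V(c\mathbf 1)=0$ for all $c$. Moreover, $B_c=DV(c\mathbf 1)$ is antisymmetric and independent of $c$.

*Proof:* Write $m(c\mathbf 1)=\bar m(c)\mathbf 1$ and $V(c\mathbf 1)=\bar v(c)\mathbf 1$. By Lemma 4.1(iv), $\bar m'\ne0$ on some open interval $I$. By analyticity of $V$, it suffices to prove the claims on $I$. Fix $c\in I$.

*Step 1: The uniform state is fixed.* Write $\psi_r(c\mathbf 1)=c(r)\mathbf 1$. Lemma 4.2 on the constants gives

$$|\bar m'(c)\bar v(c)|\le C|\bar v(c(-r))|\qquad\text{for all }r .$$

The scalar orbit $c(r)$ is monotone and cannot cross the equilibrium at zero. It therefore converges to a zero of $\bar v$ in at least one time direction. Hence $\bar v(c)=0$.

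*Step 2: The linearization is antisymmetric.* The convolution $F=Dm(c\mathbf 1)$ has a real-analytic symbol by (3), and $\hat F(0)=\bar m'(c)\ne0$. By (6),

$$|\hat F(\Omega)e^{r\hat B_c(\Omega)}|\le C\qquad\text{for all }r\text{ and }\Omega .$$

So the trigonometric polynomial $\operatorname{Re}\hat B_c$ vanishes near zero, and hence everywhere.

*Step 3: The flow is uniformly Lipschitz on a periodic space.* Choose a nonzero $\nu\in\mathbb Z^d$ such that the integers $\nu\cdot w$, $w\in\mathcal N$, are distinct. The function $t\mapsto\hat F(t\nu)$ has finitely many zeros in $[0,2\pi)$, and zero is not among them. For a large prime $p$, none of them is a multiple of $2\pi/p$, and the integers $\nu\cdot w$ remain distinct modulo $p$.

Let $H$ consist of the configurations that depend only on $\nu\cdot v$ modulo $p$. Then $F$ is invertible on $H$, so $m$ is bi-Lipschitz on a closed ball $U\subset H$ about $c\mathbf 1$. Lemma 4.2 gives

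$$\|m(\psi_rx)-m(c\mathbf 1)\|_2\le C\|x-c\mathbf 1\|_2 .$$

An orbit that starts close enough to $c\mathbf 1$ therefore never reaches $\partial U$. By Lemma 4.2 again, all the maps $\psi_r$ have a common Lipschitz constant $C_1$ on a smaller ball.

*Step 4: Averaging.* Put $B=B_c$ and expand $V(c\mathbf 1+y)=By+Q(y)+O(\|y\|_2^3)$ on $H$, with $Q$ quadratic. The rescaled orbit

$$y^\varepsilon_s=\varepsilon^{-1}e^{-sB/\varepsilon}\big(\psi_{s/\varepsilon}(c\mathbf 1+\varepsilon y)-c\mathbf 1\big)$$

is bounded by $C_1\|y\|_2$ for small $\varepsilon$, and solves

$$\frac{d}{ds}y^\varepsilon_s=e^{-sB/\varepsilon}Q(e^{sB/\varepsilon}y^\varepsilon_s)+O(\varepsilon).$$

The map $e^{-rB}Q(e^{rB}\cdot)$ is a finite trigonometric sum in $r$. Let $\bar Q$ be its constant term. By the Arzelà–Ascoli theorem and the Riemann–Lebesgue lemma, $y^\varepsilon_s$ converges to $\bar\psi_s(y)$, where $\bar\psi$ is the flow of $\bar Q$. This is first-order averaging [18]. In particular, $\bar\psi_s$ exists and is $C_1$-Lipschitz on all of $H$ for every $s\in\mathbb R$.

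Homogeneity gives $\bar\psi_s(\tau y)=\tau\bar\psi_{\tau s}(y)$. Differentiating at $\tau=1$,

$$D\bar\psi_s(y)y=\bar\psi_s(y)+s\bar Q(\bar\psi_sy).$$

Hence $\|\bar Q(\bar\psi_sy)\|_2\le2C_1\|y\|_2/|s|$. Since $\bar Q(y)=D\bar\psi_{-s}(\bar\psi_sy)\bar Q(\bar\psi_sy)$, letting $s\to\infty$ gives $\bar Q=0$.

Finally, let $B'=\partial_cB_c$. By Step 1, $Q(y+\mathbf 1)=Q(y)+B'y$ and $B\mathbf 1=0$. Scalar convolutions commute, so $\bar Q(y+\mathbf 1)=\bar Q(y)+B'y$. Thus $B'$ vanishes on $H$. The stencil sites are distinct modulo $p$, so $B'=0$. ■

**Lemma 4.5:** If $q=1$ and a nonzero antisymmetric linear rule $B$ is a symmetry, then $b$ is linear.

*Proof:* Let $k$ and $x$ be finitely supported, and put $k_r=e^{rB}k$ and $x_r=e^{rB}x$. Since $e^{rB}$ is orthogonal, Lemma 4.2 gives

$$\langle k,X_\Delta^x\rangle\overset{\text{law}}=\langle k_r,X_\Delta^{x_r}\rangle\qquad\text{for all }r. \tag{7}$$

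*Step 1: Dispersion.* Write $\hat B=i\alpha$, where $\alpha$ is a nonconstant real trigonometric polynomial. Some $\partial_j^2\alpha$ is not identically zero. On each line in direction $j$, the set where $|\partial_j^2\alpha|\ge\delta$ consists of boundedly many intervals.

By van der Corput's lemma [19, Ch. VIII], this set contributes $O((\delta r)^{-1/2})$ to the Fourier integral for $k_r(v)$, uniformly in $v$. The measure of its complement tends to zero with $\delta$. Hence $\|k_r\|_\infty\to0$ as $r\to\infty$.

*Step 2: The field $Z=X_\Delta^0$ is Gaussian.* Let $Z_v^R$ be the conditional expectation of $Z_v$ given the Brownian motions within distance $R$ of $v$. The field $Z-Z^R$ is centered and stationary, and $|\hat k_r|=|\hat k|$. Its spectral representation gives

$$\mathbb E\langle k_r,Z-Z^R\rangle^2\le\|\hat k\|_\infty^2\,\mathbb E(Z_0-Z_0^R)^2,$$

which tends to zero as $R\to\infty$, uniformly in $r$.

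For fixed $R$, the sum $\langle k_r,Z^R-\mathbb EZ\rangle$ has finitely dependent terms and a variance that does not depend on $r$. The third absolute moments of its terms sum to $O(\|k_r\|_\infty)$. Under these conditions, the central limit theorem for finitely dependent fields [20] gives convergence to a possibly degenerate Gaussian. By (7), the law of $\langle k,Z-\mathbb EZ\rangle$ is thus a limit of Gaussian laws, and so is Gaussian.

*Step 3: The initial state acts by translation.* Let $J=DX_\Delta^x|_{x=0}$ and $F=\mathbb EJ$. Taylor's formula and (3) give

$$\langle k_r,X_\Delta^{x_r}\rangle=\langle k_r,Z\rangle+\sum_w\sum_vk_r(v)x_r(v+w)J_{v,v+w}+O(\|k_r\|_\infty\|x\|_2^2).$$

For each $w$, the field $(J_{v,v+w})_v$ is bounded by $Ce^{-|w|}$. It is a shift-equivariant function of independent noises, so its covariances tend to zero with distance. The weights $k_r(v)x_r(v+w)$ are bounded in $\ell^1$ and tend to zero uniformly.

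The variance of the double sum therefore tends to zero. Its mean is $\langle k_r,Fx_r\rangle=\langle k,Fx\rangle$. With (7), this proves

$$X_\Delta^x\overset{\text{law}}=Fx+Z. \tag{8}$$

Since $m$ is not constant, $F\ne0$. Its analytic symbol is thus nonzero almost everywhere. Let $\Sigma$ be the covariance operator of $Z$. Lemma 4.1(i) and (ii) give $C^{-1}FF^\top\preceq\Sigma\preceq CI$. Hence $F$ and $\Sigma$ are injective on $\ell^2$ and have dense range.

*Step 4: The rule is linear.* Put $\tilde b(y)=\mathbb Eb(y+Z)$. Apply $LP=PL$ to $\langle k,\cdot\rangle$ and to $\langle k,\cdot\rangle^2$. Using (8) and Gaussian integration by parts, we obtain

$$Fb(x)=\tilde b(Fx),\qquad 2\langle k,D\tilde b(Fx)\Sigma k\rangle=\sigma^2\big(\|F^\top k\|_2^2-\|k\|_2^2\big). \tag{9}$$

The first identity gives $\tilde b(0)=0$, so $\tilde b$ is a smooth map on $\ell^2$. By the second identity and density, $\langle k,D\tilde b(y)\Sigma k\rangle$ does not depend on $y\in\ell^2$. The trilinear form

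$$(k,k',k'')\mapsto\langle k,D^2\tilde b(y)[\Sigma k',\Sigma k'']\rangle$$

is therefore antisymmetric in its first two arguments. It is also symmetric in its last two, so it vanishes. Thus $\tilde b$ is linear. By (9) and the injectivity of $F$, so is $b$. ■

It remains to fix the time scale and the linear part.

**Lemma 4.6:** $P_{\Delta+\delta}\ne P_\Delta$ for every $\delta>0$.

*Proof:* Suppose that equality holds, and let $u$ be a coordinate of $m$. Then $P_\delta u=u$, and $X_{\Delta+\delta}$ has the law of $X_\Delta$. Hence

$$\mathbb E\big(u(X_{\Delta+\delta})-u(X_\Delta)\big)^2=\mathbb Eu(X_{\Delta+\delta})^2-\mathbb Eu(X_\Delta)^2=0 .$$

By the Markov property and Lemma 4.1(iii), the continuous function $u$ is constant. This contradicts Lemma 4.1(iv). ■

**Lemma 4.7:** In a saturating library, with $b=A+g$, the kernel $P$ determines $A$ and $\sigma$. If $\dot P=0$ on $\mathcal D$, then $\dot A=0$ and $\dot\sigma=0$.

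*Proof:* Let $y=\mathbf 1+h$, where $h$ is finitely supported and so small that $\inf_{v,\,0\le t\le\Delta}(e^{tA}y)_v>0$. Start from $cy$ and put $U_t=\int_0^te^{(t-s)A}dW_s$. Then

$$X_t=ce^{tA}y+\sigma U_t+\int_0^te^{(t-s)A}g(X_s)\,ds .$$

The last term is bounded. As $c\to\infty$, both $Dg(X_t)$ and $g(X_t)-g(ce^{tA}y)$ therefore tend to zero, entrywise and boundedly. It follows, coordinatewise, that

$$m(cy)/c\to e^{\Delta A}y,\qquad X_\Delta-m(cy)\to\sigma U_\Delta\ \text{ in }L^2 .$$

The first limit determines $e^{\Delta\hat A}$. This function has only one continuous logarithm that is real at $\Omega=0$, so it determines $A$. The second limit then determines $\sigma$.

In (4), $J_{\Delta,t}\to e^{(\Delta-t)A}$ entrywise, dominated by (3). Hence $\dot m(cy)/c\to\Delta\dot Ae^{\Delta A}y$, and $\dot P=0$ forces $\dot A=0$. Formula (4) then gives $\dot X_\Delta-\dot m(cy)\to\dot\sigma U_\Delta$ coordinatewise in $L^2$. The parameter derivative of $\operatorname{var}X_\Delta(0)$ is zero and tends to $2\sigma\dot\sigma\operatorname{var}U_\Delta(0)$. Thus $\dot\sigma=0$. ■

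**Theorem 4.1:** Let $\mathcal B$ be an admissible library of any dimension, let $\Delta>0$, and let $\theta,\theta'\in\mathcal B\times(0,\infty)$. On the infinite lattice:

(i) If $P^\theta f=P^{\theta'}f$ for all test functions $f$, then $\theta=\theta'$.

(ii) If the derivative of $P^\theta f$ in a direction $\dot\theta\in\mathcal B\times\mathbb R$ vanishes for all test functions $f$, then $\dot\theta=0$.

*Proof:* Both hypotheses extend to $f\in\mathcal D$ by truncation and dominated convergence.

In case (i), put $V=b'/\sigma'^2-b/\sigma^2$. Then $V\cdot\nabla=L'/\sigma'^2-L/\sigma^2$, which commutes with $P$ by (5).

In case (ii), differentiating $LP=PL$ gives $\dot LP=P\dot L$. Put $\kappa=2\dot\sigma/\sigma$ and $V=\dot b-\kappa b$, so that $V\cdot\nabla=\dot L-\kappa L$.

In both cases, $V\in\mathcal B$ is a symmetry. We show that it is zero.

- *Rotation-free library.* This is Lemma 4.3.
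- *Saturating library.* By Lemma 4.7, $V$ has no linear part, so $DV(c\mathbf 1)\to0$ as $c\to\infty$. Lemma 4.4 gives $DV(0)=0$, and Lemma 4.3 gives $V=0$.
- *Quasilinear library.* By Lemma 4.4, $V$ is linear and antisymmetric. If $V\ne0$, then $b$ is linear by Lemma 4.5, and hence so is $b'$ or $\dot b$. Lemma 4.7, applied to the library of linear rules, then gives $V=0$, a contradiction.

In case (i), we now have $L'=\tau L$ with $\tau=\sigma'^2/\sigma^2$. Exchanging the parameters if necessary, assume $\tau\ge1$. Brownian scaling gives $P_{\tau\Delta}=P_\Delta$, so $\tau=1$ by Lemma 4.6.

In case (ii), $\dot\theta$ is tangent to a rescaling of time, so $0=\dot P=\kappa\Delta LP$. If $\kappa\ne0$, then (5) gives $P_{\Delta+\delta}=P_\Delta$, contrary to Lemma 4.6. Hence $\kappa=0$ and $\dot\theta=0$. ■

## V. Template Estimator

We now reduce Theorem 4.1 to finitely many local statistics on a finite grid. From here on, $\mathcal B$ is admissible and finite-dimensional, and $\Theta$ is compact.

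Let $W^{(n)}$ be the periodic extension of $W$ from a box of side $n$ centered at the origin. Let $P_n^\theta$ be the time-$\Delta$ kernel on $\mathcal X$ obtained by driving (1) with $W^{(n)}$. On periodic states, it is the transition kernel of the grid.

**Lemma 5.1:** There are finitely many test functions $f_j$, configurations $\xi_j\in\mathcal X$, and numbers $\varepsilon,\gamma>0$ with the following property. For all sufficiently large $n$ and all $\theta,\vartheta\in\Theta$, there are an index $j$ and a sign such that

$$\pm\big(P_n^\vartheta f_j(x)-P_n^\theta f_j(x)\big)\ge\gamma|\vartheta-\theta|\qquad\text{whenever }\|x-\xi_j\|_{\mathcal X}\le\varepsilon. \tag{10}$$

*Proof:* For a test function $f$, the derivative $\nabla_\theta f(X_\Delta)$ is locally Lipschitz in $(\theta,x,W)$, with a constant that grows polynomially in the $\mathcal X$-norms of $x$ and $W$. To see this, subtract two equations for $\dot X$ and apply Gronwall's inequality in $\|\cdot\|_{(2)}$, using

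$$\|(Db(x)-Db(x'))y\|_{(2)}\le C\|x-x'\|_{\mathcal X}\|y\|_{\mathcal X}.$$

Also, $\sup_{t\le\Delta}\|W_t^{(n)}-W_t\|_{\mathcal X}\to0$ in all moments. Hence $\nabla_\theta P^\theta f(x)$ is jointly continuous, and $\nabla_\theta P_n^\theta f(x)$ converges to it uniformly on bounded sets.

Let $\mathcal K$ be the compact set of triples $(\theta,e,t)$ with $|e|=1$, $t\ge0$ and $\theta,\theta+te\in\Theta$. Define

$$D_f(x;\theta,e,t)=\int_0^1e\cdot\nabla_\theta P^{\theta+ste}f(x)\,ds .$$

At each point of $\mathcal K$, there are $f$ and $\xi$ for which $D_f(\xi;\cdot)\ne0$. This follows from Theorem 4.1(i) when $t>0$, and from Theorem 4.1(ii) when $t=0$.

By continuity, $D_f$ keeps its sign and stays bounded away from zero on the product of a ball about $\xi$ and a neighborhood of the point. Take a finite subcover of $\mathcal K$. By uniform convergence, the same bounds, halved, hold for $P_n$ when $n$ is large. Multiplying by $t$ gives (10). ■

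We call the $\xi_j$ *templates*. Put $\chi_j(x)=(1-\|x-\xi_j\|_{\mathcal X}/\varepsilon)_+$ and define

$$\Psi_j(\vartheta)=\frac1{NM}\sum_{i=0}^{M-1}\sum_v\chi_j(\mathbf S^v\mathbf x_i)\Big[f_j(\mathbf S^v\mathbf x_{i+1})-P_n^\vartheta f_j(\mathbf S^v\mathbf x_i)\Big], \tag{11}$$

where $v$ runs over the grid. The estimator is any measurable choice

$$\hat\theta\in\arg\min_{\vartheta\in\Theta}\max_j|\Psi_j(\vartheta)|. \tag{12}$$

It locates the places where a snapshot resembles a template, and matches the average outcome at those places to the model's prediction. It is thus a method of conditional moments [21], and it never differentiates the data. The templates depend only on $\mathcal B$, $\Theta$ and $\Delta$.

## VI. Properties

We use one concentration bound throughout. Suppose that each $G_i$ is a $C\sqrt N$-Lipschitz function on the grid, determined by the states up to $\mathbf x_i$. Lemma 4.1(i) and the orthogonality of martingale differences give, for a sum over $M$ consecutive indices,

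$$\mathbb E\Big(\frac1{NM}\sum_i\big[G_i(\mathbf x_{i+1})-P_n^\theta G_i(\mathbf x_i)\big]\Big)^2\le\frac C{NM}. \tag{13}$$

This applies to $G(x)=\sum_va_vf(\mathbf S^vx)$ whenever $|a_v|\le1$ and $f$ is Lipschitz on $\mathcal X$. Indeed,

$$|G(x)-G(x')|\le C\sum_v|x_v-x'_v|\le C\sqrt N\|x-x'\|_2 .$$

We first show that the noise produces every template at a positive fraction of the space-time points.

**Lemma 6.1:** Suppose that $M=1$ or that $\Theta$ is dissipative. Let

$$\bar\chi_j=\frac1{NM}\sum_{i=0}^{M-1}\sum_v\chi_j(\mathbf S^v\mathbf x_i).$$

There is $\rho>0$ such that $\mathbb P(\min_j\bar\chi_j<\rho)\le C/(NM)$ for all $\theta\in\Theta$ and all sufficiently large $n$, uniformly in $M$.

*Proof:* Put $r_i=\|\mathbf x_i\|_2/\sqrt N$. We claim that, for a fixed $R$,

$$\frac1M\sum_{i=-1}^{M-2}r_i\le R \tag{14}$$

outside an event of probability at most $C/(NM)$.

For $M=1$, this is the assumption on $\mathbf x_{-1}$. Under (2), Itô's formula and Jensen's inequality give $\mathbb E[r_{i+1}\mid\mathbf x_i]\le e^{-\lambda\Delta}r_i+C$. Summing over $i$,

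$$\frac{1-e^{-\lambda\Delta}}M\sum_{i=-1}^{M-2}r_i\le\sqrt K+C+\frac1M\sum_{i=-1}^{M-2}\big(r_{i+1}-\mathbb E[r_{i+1}\mid\mathbf x_i]\big).$$

The claim follows from Chebyshev's inequality and (13) with $G_i(x)=\sqrt N\|x\|_2$.

The average over $v$ of $\|\mathbf S^v\mathbf x_i\|_{(1/2)}$ is at most $Cr_i$. On the event (14), at least half of the configurations $\mathbf S^v\mathbf x_i$ with $-1\le i\le M-2$ therefore lie in a fixed ball of the norm $\|\cdot\|_{(1/2)}$. That ball is compact in $\mathcal X$.

By Lemma 4.1(iii) and joint continuity, $P^\theta\chi_j\ge8\rho$ on this ball for some $\rho>0$, all $j$ and all $\theta\in\Theta$. Since $\chi_j$ is Lipschitz and $W^{(n)}\to W$, we also have $P_n^\theta\chi_j\ge4\rho$ there for large $n$. Consequently, on (14),

$$\frac1{NM}\sum_{i=-1}^{M-2}\sum_vP_n^\theta\chi_j(\mathbf S^v\mathbf x_i)\ge2\rho .$$

By (13), the difference between this average and $\bar\chi_j$ has second moment at most $C/(NM)$. Chebyshev's inequality and a union bound over $j$ complete the proof. ■

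We can now state the main result.

**Theorem 6.1:** Let $\mathcal B$ be a finite-dimensional admissible library, let $\Theta\subset\mathcal B\times(0,\infty)$ be compact, and let $\Delta>0$ be arbitrary. In the model of Section II, there are constants $N_0$ and $C$ such that, for $N\ge N_0$ and $M=1$, the estimator (12) satisfies

$$\sup_{\theta\in\Theta}\mathbb E|\hat\theta-\theta|^2\le\frac C{NM}. \tag{15}$$

If $\Theta$ is dissipative, then (15) holds for all $N\ge N_0$ and all $M\ge1$. The constants depend only on $\mathcal B$, $\Theta$, $\Delta$, $K$ and, in the dissipative case, $\lambda$.

*Proof:* By (13), $\mathbb E\max_j\Psi_j(\theta)^2\le C/(NM)$ at the true parameter.

Suppose that $\min_j\bar\chi_j\ge\rho$, and take the index $j$ that Lemma 5.1 assigns to the pair $(\theta,\hat\theta)$. All nonzero terms of $\Psi_j(\hat\theta)-\Psi_j(\theta)$ have the same sign. Hence

$$\gamma\rho|\hat\theta-\theta|\le|\Psi_j(\hat\theta)-\Psi_j(\theta)|\le2\max_{j'}|\Psi_{j'}(\theta)|,$$

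where the second inequality uses (12).

By Lemma 6.1, the complementary event has probability at most $C/(NM)$. On it, the error is at most the diameter of $\Theta$. Adding the two contributions proves (15). ■

By Lemma 3.1, the order in (15) is optimal whenever the drift can vary along a segment of $\Theta$ at fixed noise power. For these systems, sampling at any fixed interval loses only a constant factor relative to observing the entire path.

## VII. Examples

We first give admissible libraries. Let $T(u)=R\tanh(u/R)$, where $R>0$ is arbitrarily large.

*Stencils applied to pointwise nonlinearities.* The rules of the form $b(x)_v=\sum_w\varphi_w(x_{v+w})$ make up a quasilinear library. Their linearization at $c\mathbf 1$ has entries $\varphi_w'(c)$, and if these are constant then the rule is linear. This is the form of library used in [2]. With $T(u)^j$ in place of $u^j$, it contains finite-difference versions of the Burgers, Korteweg–de Vries, Kuramoto–Sivashinsky, Allen–Cahn and Cahn–Hilliard equations. It also allows nonlinearities that do not saturate, such as $\sin u$.

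*General products.* Linear stencils together with all polynomials without constant term in the variables $T(x_{v+w})$ make up a saturating library. It contains saturated versions of $uu_{xx}$, $u_x^2$ and every other product of finite differences, as in [1].

The two-snapshot bound applies to every compact, finite-dimensional family in either library. The bound for all $M$ applies, for instance, when the nonlinear part is bounded and $\operatorname{Re}\hat A\le-2\lambda$ throughout $\Theta$.

*Interacting species.* Suppose that species $j$ has its own diffusivity and a reaction term $T(x^j_v)\,p_j(T(x_v^1),\dots,T(x_v^q))$, where $p_j$ is a polynomial. The linearization at rest has a real diagonal symbol, so the library is rotation-free. It includes saturated predator–prey systems.

The following examples show why some restrictions are needed. In each, an antisymmetric $B$ with $e^{\Delta B}=I$ makes the drifts $-x$ and $-x+Bx$ produce the same transition kernel.

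- *The grid must be large.* On a ring of three sites, take $(Bx)_v=2\pi(x_{v+1}-x_{v-1})/(\sqrt3\Delta)$.
- *The rule must be local.* On any ring with $n\ge3$, take the convolution with symbol $\pm2\pi i/\Delta$ at $\Omega=\pm2\pi/n$ and zero elsewhere. Thus the generator is not identifiable among the unrestricted convolutions used in [7].
- *Vector fields need a further condition.* For $q=2$, let $B$ rotate the two components at each site with angular speed $2\pi/\Delta$. This alias exists on every grid.

## VIII. Conclusion

For admissible libraries of analytic local rules on large grids, spatial redundancy both averages the noise and removes temporal aliasing. The governing equation can be estimated from two snapshots at any fixed separation with MSE of order $N^{-1}$. Under dissipativity, $M+1$ snapshots give order $N^{-1}M^{-1}$.

Three limitations remain. The templates and the constants $N_0$ and $C$ come from compactness, so we give no explicit values or running time. The mesh is fixed, and measurement noise and unsaturated polynomial growth are not covered. Finally, we do not know whether every scalar library is free of aliasing. Lemmas 4.3–4.5 and 4.7 show that a counterexample would require a nonlinear symmetry that vanishes on all uniform states and has the same nonzero antisymmetric linearization at each of them.
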